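\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calW}{\mathcal{W}}

\title{A Discontinuous Phase Transition in the Number of Winners\\ of Linear Threshold Rules in Random Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the majority threshold rule, a voter approves a committee if she approves at least half of its members, and the most approved committees win, whatever their size. We study this size when each of $n$ voters approves each of $m$ candidates independently with probability $p$. For $p=1/2$ and $n=\Omega(m)$, we prove that it collapses at a critical number of voters between $0.88m$ and $4.4m$. With high probability, all winning committees have $\Theta(m)$ members before the collapse and exactly two members after it. The transition takes $m^{1/2+o(1)}$ voters, and this exponent is exact. For $n=\Omega(m)$ and $p=1/2+O(1/\sqrt m)$, the same jump occurs as $p$ varies, in a window of width $\Theta(1/\sqrt{nm})$. We locate the jump, with exact leading constants, when $n\gg m$ and when $\ln m\ll n\ll m$. Analogous results hold when one half is replaced by any fraction in $(0,1)$. The main tool is an inequality, valid for every threshold function, for the rate at which the best committee loses support as voters are added.
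\end{abstract}

\section{Introduction}

We consider approval elections in which the ballots determine how many candidates win, as well as who they are. The threshold rules of Fishburn and Peke\v{c}~\cite{FP} are among the earliest rules of this kind. Each voter accepts the committees that contain enough of her approved candidates, and the most widely accepted committees win. Kilgour~\cite{Kil} studied rules with a variable number of winners systematically, and Faliszewski, Slinko, and Talmon~\cite{FST} analyzed their complexity and measured the sizes of their committees in random elections. For later work, on shortlisting and proportionality in particular, see the book of Lackner and Skowron~\cite{LS}.

\subsection{How Many Winners Should We Expect?}

Anyone who lets a rule choose the committee size needs to know which sizes it tends to choose. As reported in~\cite{FST}, Fishburn and Peke\v{c} expected the majority threshold rule to choose moderately sized committees. Three lines of work bear on this question.

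\smallskip\noindent\textbf{Experiments.}\quad
Faliszewski et al.~\cite{FST} used $20$ candidates, each approved with probability $1/2$. The largest winning committee had on average $7.68$ members with $20$ voters, and only $2.20$ members with $100$ voters. No other rule in their table shows a comparable drop. We prove that, for many candidates, such a drop is an abrupt phase transition.

\smallskip\noindent\textbf{Random Elections.}\quad
Threshold phenomena are known for properties of groups of candidates of a given size, such as providing justified representation~\cite{EFI} or being preferred to every outsider by enough voters~\cite{LQWX}. In our problem the size is the outcome, and two effects compete. At $p=1/2$, a fixed pair is accepted by $3/4$ of the voters and a fixed large committee by only about half of them. But there are exponentially many large committees, so one of them may fit the ballots by chance.

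\smallskip\noindent\textbf{Perceptrons.}\quad
Each voter defines a random half-space, so a winning committee is a best-fitting perceptron with $0/1$ weights. Perceptrons with errors and with discrete weights were studied in physics by Gardner and Derrida~\cite{GD} and by Gutfreund and Stein~\cite{GS}; see Stojnic~\cite{Sto} for the spherical model with errors. Building on work of Talagrand~\cite{Tal}, Xu~\cite{Xu} and Nakajima and Sun~\cite{NS} proved sharp thresholds for satisfying \emph{all} constraints with $\pm1$ weights. Altschuler~\cite{Alt} proved concentration of the margin for general weight sets and Gaussian constraints. A recent preprint~\cite{OAI} determines the limiting free energy for $\pm1$ weights and Gaussian constraints. Our transition occurs when a constant fraction of the constraints is violated, and its window depends on how fast the optimal fraction changes with the number of constraints. We are not aware of earlier bounds on this rate for our model.

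\subsection{Our Contribution}

In all our results, $n$ voters approve each of $m$ candidates independently with probability $p$. Items 2--4 concern the rules under which a voter requires a fixed fraction $\theta\in(0,1)$ of the committee. Each such rule has an explicit finite set of \emph{tiny} sizes. For the majority rule, the only tiny size is two.

\begin{enumerate}
\item Take any threshold function, any family of committees, and $p$ bounded away from $0$ and $1$. Adding $O(\ln m)$ voters lowers the expected fraction of voters who accept the best committee by $\Omega(1/n)$, as long as this fraction is bounded away from $1$ and from what any fixed committee in the family achieves (Theorem~\ref{thm:decay}).
\item For $p=\theta$ and $n=\Omega(m)$, the winning committees switch from linear to tiny size at a critical number $N=\Theta(m)$ of voters. The width of the window is $\Omega(\sqrt m)$ and $O(\sqrt m\ln^{3/2}m)$. Intermediate sizes are exponentially unlikely, even inside the window (Theorem~\ref{thm:voters} and Lemma~\ref{lem:gap}). This is our main result.
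\item For $n=\Omega(m)$ and $p=\theta+O(1/\sqrt m)$, the same switch occurs at a critical value of $p$, in a window of width $\Theta(1/\sqrt{nm})$ (Theorem~\ref{thm:prob}).
\item We find the leading term of the distance from $\theta$ to the critical probability when $n\gg m$ and when $\ln m\ll n\ll m$ (Theorems~\ref{thm:prob} and~\ref{thm:few}).
\end{enumerate}

Table~\ref{tab} collects the results for the majority rule. We do not prove that $N/m$ converges.

\section{Preliminaries}

An election has a set $C=\{1,\ldots,m\}$ of candidates, $m\ge2$, and voters $v_1,\ldots,v_n$, each identified with the set of candidates she approves. A \emph{committee} is a nonempty subset of $C$. Let $t\colon\mathbb N\to\mathbb R$ be a threshold function.

\begin{description}
\item[$\boldsymbol t$-Threshold.] Voter $v$ approves committee $S$ if $|S\cap v|\ge t(|S|)$. The \emph{score} of $S$ is the number of voters who approve it, and its \emph{support} is its score divided by $n$. All committees of maximum score win.
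\end{description}

We draw an infinite sequence of voters, with all approvals independent and of probability $p$, and use the first $n$ of them. The \emph{base rate} of a committee of size $k$ is $a_k=\Pr[\Bin(k,p)\ge t(k)]$. For a nonempty family $\calF$ of committees, let $\opt_\calF(n)$ be the highest score in $\calF$, and let
\[
\varphi_\calF(n)=\E\,\opt_\calF(n)/n .
\]
This quantity is nondecreasing in $p$. Let $S_n$ be the first optimal member of $\calF$ in some fixed order. It is a symmetric function of the $n$ voters, so each of them approves it with probability $\varphi_\calF(n)$. Evaluating $S_n$ on fewer voters shows that $\varphi_\calF$ is nonincreasing in $n$.

We write $\Phi$ for the standard normal distribution function, $H$ for binary entropy, and $\KL(x\|y)$ for the divergence between Bernoulli distributions. Logarithms are natural. The following tools can be found in~\cite{BLM}.

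Hoeffding's inequality says that the support of a fixed committee exceeds its base rate by $s$ with probability at most $e^{-2ns^2}$, and likewise for the lower tail. If $a$ is the largest base rate in $\calF$, the corresponding maximal inequality gives
\begin{equation}\label{eq:max}
a\le\varphi_\calF(n)\le a+\sqrt{\ln|\calF|/(2n)} .
\end{equation}
McDiarmid's inequality says that if replacing one voter changes $X$ by at most $d$, then
\begin{equation}\label{eq:mcd}
\Pr[X-\E X\ge s]\le e^{-2s^2/(nd^2)} .
\end{equation}
The Efron--Stein inequality says that $\Var X\le\sum_j\E(X-X^{(j)})_+^2$, where $X^{(j)}$ is obtained by resampling the $j$th of the independent inputs of $X$. Symmetrization and contraction say that, for i.i.d.\ variables $\xi_i$, a finite class of real functions $f$, a $\lambda$-Lipschitz function $\psi$, and independent uniform signs $\epsilon_i$,
\begin{equation}\label{eq:sym}
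\E\max_f\sum_i\bigl(\psi(f(\xi_i))-\E\psi(f(\xi_i))\bigr)\le2\lambda\,\E\max_f\sum_i\epsilon_if(\xi_i).
\end{equation}
Finally, by Pinsker's inequality, changing the approval probability from $p'$ to $p$ changes the probability of an event that depends on $\ell$ approvals by at most
\begin{equation}\label{eq:tv}
|p-p'|\sqrt{\ell/(2p'(1-p'))}.
\end{equation}

\section{General Threshold Rules}

By~\eqref{eq:mcd}, the best support is close to $\varphi_\calF(n)$. This alone does not give a sharp transition, because $\varphi_\calF$ might stay near the critical level over a long range of $n$. In this section we rule out such plateaus. The function $t$ is arbitrary, and $p\in[\mu,1-\mu]$ for a fixed $\mu>0$.

Represent a voter $v$ by the centered vector $\xi$ with coordinates $\xi(j)=\mathbf 1[j\in v]-p$. For a committee $S$ of size $k$, put
\[
h_S=\frac{\lceil t(k)\rceil-pk}{\sqrt k},\qquad M_S=\max(1,|h_S|),\qquad y_S=\frac{\mathbf 1_S}{M_S\sqrt k},\qquad \tau_S=\frac{h_S}{M_S}.
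\]
Then $\|y_S\|_2\le1$ and $|\tau_S|\le1$, and $v$ approves $S$ exactly when $\langle\xi,y_S\rangle\ge\tau_S$. The \emph{width} of a nonempty family $\calW$ is
\[
w(\calW)=\E\max_{S\in\calW}\langle\xi,y_S\rangle .
\]

Our first lemma says that a narrow family cannot adapt to new voters. It follows the usual proof of margin bounds in learning theory~\cite{KP}.

\begin{lemma}\label{lem:narrow}
For each $\varepsilon\in(0,1)$ there is $\eta=\eta(\mu,\varepsilon)>0$ such that every family $\calW$ with base rates at most $a$ satisfies, for all $R\ge1$,
\[
\varphi_\calW(R)\le a+\varepsilon+\frac{2}{\eta\sqrt R}\left(1+\frac{w(\calW)\sqrt{2\ln 2m}}{\mu}\right).
\]
\end{lemma}

\begin{proof}
We first choose $\eta\le1/2$ so that, for every $S$, the event $\tau_S-\eta<\langle\xi,y_S\rangle<\tau_S$ has probability at most $\varepsilon$. Let $k=|S|$. If $M_S>\varepsilon^{-1/2}$, then on this event $|S\cap v|$ is at distance at least $M_S\sqrt k/2$ from its mean. Chebyshev's inequality bounds the probability by $M_S^{-2}<\varepsilon$. Otherwise, $|S\cap v|$ is an integer strictly between $\lceil t(k)\rceil-\eta\sqrt{k/\varepsilon}$ and $\lceil t(k)\rceil$. There are at most $\eta\sqrt{k/\varepsilon}$ such integers, each of probability $O_\mu(1/\sqrt k)$. So a small $\eta$ works.

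Let $\psi(s)=\min(1,\max(0,1+s/\eta))$. The variable $\psi(\langle\xi,y_S\rangle-\tau_S)$ dominates the indicator that $v$ approves $S$, and its mean is at most $a+\varepsilon$. By~\eqref{eq:sym} and $|\tau_S|\le1$,
\[
R\varphi_\calW(R)\le(a+\varepsilon)R+\frac2\eta\Bigl(\sqrt R+\E\max_{S\in\calW}\Bigl\langle\sum_{i\le R}\epsilon_i\xi_i,\,y_S\Bigr\rangle\Bigr).
\]
By Jensen's inequality, the last expectation does not decrease when we replace each $\xi_i$ by $\xi_i-\xi_i'$, where $\xi_i'$ is an independent copy. These differences are symmetric, so the signs can then be dropped. It remains to bound $\E\max_S\langle G,y_S\rangle$ for $G=\sum_i(\xi_i-\xi_i')$.

The coordinates of $G$ are independent and symmetric. Condition on their absolute values, and suppose $G\ne0$. The vector $\mu G/\|G\|_\infty$ then has independent mean-zero coordinates in $[-p,1-p]$. Round each coordinate independently to an endpoint of this interval, preserving its expectation. The result is distributed as $\xi$. By Jensen's inequality, the conditional expectation of $\max_S\langle G,y_S\rangle$ is therefore at most $\|G\|_\infty w(\calW)/\mu$. Finally, $\E\|G\|_\infty\le\sqrt{2R\ln2m}$, since each coordinate is a sum of $R$ independent mean-zero variables in $[-1,1]$.
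\end{proof}

In contrast, a wide family can satisfy several new voters at once. The idea that a large expected maximum protects a set against a new half-space appears in the work of Talagrand~\cite{Tal}. We merge the new voters into a single one.

\begin{lemma}\label{lem:wide}
If $w(\calW)\ge2+r(1+2\sqrt r)$, then with probability at least $1/2$ some member of $\calW$ is approved by all of $r$ random voters.
\end{lemma}

\begin{proof}
For each candidate $j$, pick $I_j\in\{1,\ldots,r\}$ independently and uniformly, and set $u(j)=\xi_{I_j}(j)$. Then $u$ is distributed as $\xi$. Given $u$, the approvals of different candidates remain independent, and $\E[\xi_i(j)\mid u]=u(j)/r$.

Let $S=S(u)$ maximize $\langle u,y_S\rangle$ over $\calW$, and let $X$ be the maximum. Resampling $u(j)$ lowers $X$ by at most $y_S(j)$, so $\Var X\le1$ by the Efron--Stein inequality. Hence $X\ge r(1+2\sqrt r)$ with probability at least $3/4$.

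Given such a vector $u$, each $\langle\xi_i,y_S\rangle$ has mean $X/r\ge\tau_S+2\sqrt r$ and variance at most $1$. So each voter rejects $S$ with conditional probability at most $1/(4r)$. All of them approve $S$ with probability at least $(3/4)^2>1/2$.
\end{proof}

We now apply both lemmas to the family of tied winners. As in stability arguments from learning theory~\cite{BE}, we use the fact that old and new voters are exchangeable. If the tied winners formed a wide family, the new voters would fare better than the old ones. If they formed a narrow family and one of them remained optimal, the new voters would fare worse. So the old winners must often be overtaken.

\begin{theorem}\label{thm:decay}
For all $\mu,\gamma\in(0,1/2]$ there is $K$ with the following property. Let $t$ be any threshold function, let $p\in[\mu,1-\mu]$, let $\calF$ be a family with base rates at most $a$, and let $R=\lceil K\ln m\rceil$. If $\varphi_\calF(n)\le1-\gamma$ and $\varphi_\calF(n+R)\ge a+\gamma$, then
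\[
\varphi_\calF(n)-\varphi_\calF(n+R)\ge\frac{\gamma}{4n}.
\]
\end{theorem}

\begin{proof}
We omit the subscript $\calF$. Let $\calW$ be the family of optimal members of $\calF$ for the first $n$ voters. It is independent of all later voters. Choose $r$ with $4e^{-\gamma^2r/2}\le\gamma/4$, and put $w_0=2+r(1+2\sqrt r)$.

Suppose that $v_{n+1},\ldots,v_{n+r}$ all approve one member of $\calW$. Then $\opt(n+r)=\opt(n)+r$, so they all approve $S_{n+r}$ as well. By symmetry, given the score of $S_{n+r}$, the voters who approve it form a uniformly random set of that size. Using~\eqref{eq:mcd} and $\varphi(n+r)\le1-\gamma$, we see that the supposed event has probability at most
\[
\E\left(\frac{\opt(n+r)}{n+r}\right)^r\le(1-\gamma/2)^r+e^{-\gamma^2(n+r)/2}\le2e^{-\gamma^2r/2}.
\]
Lemma~\ref{lem:wide} now gives $\Pr[w(\calW)\ge w_0]\le\gamma/4$.

By Lemma~\ref{lem:narrow} with $\varepsilon=\gamma/4$, we can choose $K=K(\mu,\gamma)$ so that $w(\calW)<w_0$ implies $\varphi_\calW(R)\le a+\gamma/2$. The expected fraction of $v_{n+1},\ldots,v_{n+R}$ who approve $S_{n+R}$ is $\varphi(n+R)$. Consequently,
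\[
a+\gamma\le\varphi(n+R)\le\Pr[S_{n+R}\notin\calW]+\frac\gamma4+a+\frac\gamma2 ,
\]
and so $\Pr[S_{n+R}\notin\calW]\ge\gamma/4$.

On the first $n$ voters, $S_{n+R}$ has expected score $n\varphi(n+R)$. This score never exceeds $\opt(n)$, and it is at most $\opt(n)-1$ when $S_{n+R}\notin\calW$. Thus $n\varphi(n)-n\varphi(n+R)\ge\gamma/4$.
\end{proof}

\begin{corollary}\label{cor:cross}
For $\mu>0$ and $0\le a<b<1$ there are $c,K'>0$ with the following property. Let $t$, $p$, and $\calF$ be as in Theorem~\ref{thm:decay}. Let $N_b$ be the largest $n$ with $\varphi_\calF(n)\ge b$, or $0$ if there is none. If $|n-N_b|\ge K'\ln m$, then
\[
|\varphi_\calF(n)-b|\ge\frac{c\,|n-N_b|}{\max(n,N_b)\ln m}.
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:max}, $N_b$ is finite. Take $\gamma=\min(b-a,1-b)/2$ and the corresponding $R$, and suppose that $|n-N_b|\ge2R$. If $|\varphi_\calF(n)-b|\ge\gamma$, we are done. Otherwise, $\varphi_\calF$ stays in $[a+\gamma,1-\gamma]$ on the interval $[n,N_b]$ or $[N_b+1,n]$, whichever is nonempty. This interval contains at least $|n-N_b|/(2R)$ consecutive steps of length $R$. Each step lowers $\varphi_\calF$ by at least $\gamma/(4\max(n,N_b))$.
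\end{proof}

\section{Linear Threshold Rules}

From now on, $t(k)=\theta k$ for a fixed $\theta\in(0,1)$, and $\sigma=\sqrt{\theta(1-\theta)}$. Constants may depend on $\theta$, and asymptotic notation refers to $m\to\infty$.

Let $\beta_k=\Pr[\Bin(k,\theta)\ge\theta k]$. By the central limit theorem, $\beta_k\to1/2$. For $j=\lfloor1/\theta\rfloor$ we have $\beta_j=1-(1-\theta)^j>1-(j/(j+1))^j\ge1/2$. Hence
\[
\beta=\max_k\beta_k
\]
lies in $(1/2,1)$ and is attained on a finite set $Q$. Moreover, $\beta'=\sup_{k\notin Q}\beta_k$ lies in $[1/2,\beta)$. We call a committee \emph{tiny} if its size is in $Q$.

\begin{description}
\item[Majority Threshold.] This is the case $\theta=1/2$. Here $\beta_k=1/2$ for odd $k$, and $\beta_k=1/2+\binom{k}{k/2}2^{-k-1}$ for even $k$. So $Q=\{2\}$, $\beta=3/4$, and $\beta'=11/16$.
\end{description}

Let $\calA$ be the family of tiny committees and $\calB$ the family of all other committees. Put
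\[
D(n)=\opt_\calB(n)-\opt_\calA(n),\qquad \gamma=\tfrac14\min(\beta-\beta',\,1-\beta).
\]
If $D(n)<0$ then all winning committees are tiny, and if $D(n)>0$ then none is. Adding a voter changes $D$ by at most $1$, and replacing one changes it by at most $2$.

We write $p=\theta+\kappa\sigma/\sqrt m$. By~\eqref{eq:tv},
\begin{equation}\label{eq:rate}
|a_k-\beta_k|\le|\kappa|\sqrt{k/m}.
\end{equation}
Since $\ln|\calA|=O(\ln m)$, it follows from~\eqref{eq:max} that $\varphi_\calA(n)=\beta+o(1)$ when $\kappa$ is bounded and $n=\Omega(m)$.

We first exclude intermediate sizes.

\begin{lemma}\label{lem:gap}
For $\alpha>0$ and $\kappa_0\ge0$ there are $\delta,c>0$ such that the following holds with probability at least $1-e^{-cn}$, whenever $m$ is large, $n\ge\alpha m$, and $|\kappa|\le\kappa_0$. Every member of $\calB$ of size at most $\delta m$ has support below $\beta-2\gamma$ and does not win. If $\kappa=0$, the same is true of sizes at least $(1-\delta)m$.
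\end{lemma}

\begin{proof}
Choose $\delta<1/2$ with $\kappa_0\sqrt\delta\le\gamma$ and $H(\delta)\le\alpha\gamma^2$. There are at most $2e^{H(\delta)m}\le2e^{\gamma^2n}$ committees in question. By~\eqref{eq:rate}, each has base rate at most $\beta-3\gamma$, so it reaches support $\beta-2\gamma$ with probability at most $e^{-2\gamma^2n}$. A fixed tiny committee has base rate at least $\beta-\gamma$, so it misses this support with probability at most $e^{-2\gamma^2n}$. A union bound completes the proof.
\end{proof}

Next we show that, near the transition, a long ballot helps $\calB$ more than it helps $\calA$. Let $Z_i=(|v_i|-pm)/\sqrt{mp(1-p)}$.

\begin{lemma}\label{lem:cov}
For $\alpha>0$ and $\kappa_0\ge0$ there is $c>0$ with the following property. If $m$ is large, $n\ge\alpha m$, $|\kappa|\le\kappa_0$, and $|\varphi_\calB(n)-\beta|\le\gamma$, then $\Cov(D(n),Z_i)\ge c$ for all $i\le n$.
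\end{lemma}

\begin{proof}
By symmetry, it suffices to consider $Z=Z_n$. For $\calF\in\{\calA,\calB\}$, let $\calW_\calF$ be the family of optimal members of $\calF$ for the first $n-1$ voters. For a fixed ballot $v$, let $g_\calF(v)$ be the probability that $v$ approves some member of $\calW_\calF$. The last voter raises the optimum exactly when she approves such a member. Writing $g_\calF=g_\calF(v_n)$, we obtain
\[
\Cov(\opt_\calF(n),Z)=\Cov(g_\calF,Z)
\]
and
\[
\E g_\calF=n\varphi_\calF(n)-(n-1)\varphi_\calF(n-1)\le\varphi_\calF(n).
\]
By symmetry among the candidates, $g_\calF(v)$ depends only on $|v|$, and it is nondecreasing in $|v|$. For the same reason, a uniformly chosen member of $\calW_\calF$ is, given its size $k$, a uniformly random $k$-set. Let $q_k(v)$ be the probability that $v$ approves such a set.

For $\calA$, we have $g_\calA\ge\min_{k\in Q}q_k(v_n)$. The right-hand side tends to $\beta$ in probability, because $|v_n|/m$ tends to $\theta$. Also $\E g_\calA\le\beta+o(1)$. Thus the bounded variable $g_\calA$ tends to $\beta$ in probability, and $\Cov(g_\calA,Z)=o(1)$ by the Cauchy--Schwarz inequality.

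For $\calB$, we have $\varphi_\calB(n-1)\ge\beta-\gamma$. By~\eqref{eq:mcd} and Lemma~\ref{lem:gap}, applied with $\alpha/2$, all members of $\calW_\calB$ have size above $\delta m$ with probability $1-o(1)$. If $k>\delta m$ and $|v|\ge\theta m+\lambda\sqrt m$, Chebyshev's inequality for the hypergeometric distribution gives $1-q_k(v)\le1/(4\lambda^2\delta)$. So there is a constant $z_0$ such that $g_\calB\ge1-\gamma$ whenever $Z\ge z_0$. On the other hand, $\E g_\calB\le\beta+\gamma\le1-3\gamma$. Two nondecreasing functions of $Z$ have nonnegative covariance, so
\[
\Cov(g_\calB,Z)=\Cov(g_\calB,\min(Z,z_0))+\Cov(g_\calB,(Z-z_0)_+)\ge2\gamma\,\E(Z-z_0)_+ .
\]
By the central limit theorem, this is bounded below by a positive constant.
\end{proof}

\subsection{Varying the Number of Voters}

\begin{theorem}\label{thm:voters}
Let $p=\theta$. There is a sequence $N=N(m)=\Theta(m)$ with the following property. For every $\alpha>0$ there are $\delta,c,K>0$ such that, for all large $m$ and all $n\ge\alpha m$, with $\Delta=K\sqrt m\ln^{3/2}m$:
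\begin{enumerate}
\item If $n\le N-\Delta$, then with probability at least $1-1/m$ all winning committees have between $\delta m$ and $(1-\delta)m$ members.
\item If $n\ge N+\Delta$, then with probability at least $1-1/m$ all winning committees are tiny.
\item If $|n-N|\le c\sqrt m$, then each of these two outcomes has probability at least $c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N_\beta$ be the largest $n$ with $\varphi_\calB(n)\ge\beta$. We first show that $N_\beta=\Theta(m)$. The upper bound follows from~\eqref{eq:max}, since $|\calB|\le2^m$ and all base rates in $\calB$ are at most $\beta'$.

For the lower bound we use a version of the Hebb rule. Fix $x,z>0$, let $n=\lfloor xm\rfloor$, and let $S$ consist of the candidates with at least $\theta n+z\sigma\sqrt n$ approvals. With probability $1-o(1)$, $S$ has linear size and so belongs to $\calB$. The first voter approves $S$ exactly when $\sum_jX_j\ge0$, where the variables $X_j=\xi_1(j)\mathbf 1[j\in S]$ are bounded and i.i.d. Symmetry among the voters and the central limit theorem give
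\[
\E X_j=\frac{\sigma\Phi'(z)+o(1)}{\sqrt n},\qquad \Var X_j=\sigma^2(1-\Phi(z))+o(1).
\]
Applying the central limit theorem to $\sum_jX_j$ and taking $z=0.6$, we get
\begin{equation}\label{eq:hebb}
\liminf_{m\to\infty}\varphi_\calB(\lfloor xm\rfloor)\ge\Phi\left(\frac{\Phi'(z)}{\sqrt{x(1-\Phi(z))}}\right)\ge\Phi\left(\frac{0.636}{\sqrt x}\right).
\end{equation}
For small $x$ this exceeds $\beta$, so $N_\beta=\Omega(m)$. By decreasing $\alpha$, we may assume that $\alpha m\le N_\beta/2$.

Suppose that $n\ge\alpha m$ and $|n-N_\beta|\ge\Delta/2$. Corollary~\ref{cor:cross}, with $a=\beta'$ and $b=\beta$, gives
\[
|\varphi_\calB(n)-\beta|\ge c_1K\sqrt{\frac{\ln m}{m}}\ge c_1K\sqrt{\frac{\alpha\ln m}{n}}
\]
for large $m$, where $c_1>0$ does not depend on $K$. By~\eqref{eq:max}, $\varphi_\calA(n)=\beta+O(\sqrt{(\ln m)/n})$. For large $K$, then, $\E D(n)$ has the sign of $N_\beta-n$ and absolute value at least $2\sqrt{n\ln m}$. By~\eqref{eq:mcd}, $D(n)$ has this sign with probability at least $1-m^{-2}$.

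Let $N$ be the least $n\ge N_\beta/2$ with $\E D(n)\le0$. It does not depend on $\alpha$. The previous paragraph shows that $N$ exists and that $\E D(N-1)>0$. Hence $|\E D(N)|\le1$, which in turn forces $|N-N_\beta|<\Delta/2$. Together with Lemma~\ref{lem:gap}, this proves the first two claims.

For the third claim, note that $\varphi_\calB(N)=\varphi_\calA(N)+o(1)=\beta+o(1)$, so Lemma~\ref{lem:cov} applies. Let $Y=D(N)-\E D(N)$. The variables $Z_i$ are orthonormal, and therefore
\[
\E Y^2\ge\sum_{i\le N}\Cov(Y,Z_i)^2=\Omega(m).
\]
By~\eqref{eq:mcd}, $\E Y^4=O(m^2)$. H\"older's inequality $\E Y^2\le(\E|Y|)^{2/3}(\E Y^4)^{1/3}$ then gives $\E|Y|=\Omega(\sqrt m)$. The positive and negative parts of $Y$ both have mean $\E|Y|/2$ and second moment $O(m)$. By the Paley--Zygmund inequality, there is $c>0$ such that each of the events $Y\ge2c\sqrt m$ and $Y\le-2c\sqrt m$ has probability at least $2c$. On either event, $D(n)$ has the sign of $Y$ for all $n$ with $|n-N|\le c\sqrt m$. Lemma~\ref{lem:gap} completes the proof.
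\end{proof}

\begin{proposition}\label{prop:const}
For the majority threshold rule, $0.88m\le N\le4.4m$ for all large $m$.
\end{proposition}

\begin{proof}
Recall that $N=N_\beta+o(m)$. The lower bound follows from~\eqref{eq:hebb} with $x=0.885$, because $0.636/\sqrt{0.885}>0.675>\Phi^{-1}(3/4)$.

For the upper bound, let $n=\lfloor4.39m\rfloor$. It suffices to find $b<3/4$ such that, with probability $1-o(1)$, all members of $\calB$ have support below $b$. By Lemma~\ref{lem:gap}, we need only consider sizes $k=\rho m$ with $\rho\ge\delta$.

Condition on the ballot lengths. The voters then approve a fixed $k$-set independently, with probabilities $U_i=q_k(v_i)$, in the notation of Lemma~\ref{lem:cov}. Markov's inequality applied to $3^{\mathrm{score}}$ bounds the conditional probability of support at least $b$ by
\[
3^{-bn}\prod_{i\le n}(1+2U_i).
\]
Uniformly in $k\ge\delta m$, we have $\E U_i=1/2+o(1)$. If $X$ is a standardized $\Bin(k,1/2)$ variable, then
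\[
\Var U_i\ge\Cov(U_i,Z_i)^2=\rho\,(\E X_+)^2=\frac{\rho}{2\pi}+o(1).
\]
We also have $\ln(1+s)\le s-3s^2/8$ for $|s|\le1/2$. Indeed, the difference between the right and left sides has its local minima at $s=0$ and $s=1/2$, and it is nonnegative at both. Taking $s=U_i-1/2$ gives
\[
\E\ln(1+2U_i)\le\ln2-\frac{3\rho}{16\pi}+o(1).
\]
By Hoeffding's inequality, with probability $1-o(1)$ the averages over the $n$ voters obey the same bound for all these $k$ simultaneously.

For such ballot lengths, the expected number of $k$-sets with support at least $b$ is at most
\[
\exp\Bigl(m\bigl(H(\rho)-\lambda\rho-4.39(b\ln3-\ln2)+o(1)\bigr)\Bigr),\qquad\lambda=\frac{3\cdot4.39}{16\pi}.
\]
Now $\max_\rho(H(\rho)-\lambda\rho)=\ln(1+e^{-\lambda})<0.571$, whereas $4.39(\frac34\ln3-\ln2)>0.574$. For $b$ slightly below $3/4$, the sum over $k$ therefore tends to zero.
\end{proof}

\subsection{Varying the Approval Probability}

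We now keep the number of voters fixed. In this direction we obtain the exact order of the window.

\begin{theorem}\label{thm:prob}
Fix $\alpha>0$. For large $m$ and all $n\ge\alpha m$ there are numbers $p^*=p^*(n,m)=\theta+O(1/\sqrt m)$ with the following property. For every $\kappa_0>0$ there are $\delta,c>0$ such that, if $m$ is large and $|p-\theta|\le\kappa_0\sigma/\sqrt m$, then with probability at least
\[
1-2\exp\bigl(-c\,nm\,(p-p^*)^2\bigr)
\]
all winning committees are tiny if $p<p^*$, and all have more than $\delta m$ members if $p>p^*$. Moreover, if $n/m\to\infty$, then
\[
p^*=\theta+\bigl(\Phi^{-1}(\beta)+o(1)\bigr)\frac{\sigma}{\sqrt m}.
\]
\end{theorem}

\begin{proof}
We first find a constant $\kappa_1$ such that $\varphi_\calB(n)>\beta+\gamma$ at $\kappa=\kappa_1$, and $\varphi_\calB(n)<\beta-\gamma$ at $\kappa=-\kappa_1$. At $\kappa=\kappa_1$, the committee $C$ has base rate at least $1-e^{-2\kappa_1^2\sigma^2}$, which suffices for large $\kappa_1$.

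Now let $\kappa=-\kappa_1$, and let $\delta_0$ be the constant that Lemma~\ref{lem:gap} gives for $p=\theta$. By monotonicity in $p$, the members of $\calB$ of size at most $\delta_0m$ all have support below $\beta-2\gamma$ with probability $1-o(1)$. Larger committees have base rate at most $\varepsilon=e^{-2\delta_0\kappa_1^2\sigma^2}$. The probability that any of them reaches support $1/2$ is at most $2^{m+n}\varepsilon^{n/2}$, which is $o(1)$ for large $\kappa_1$. Thus $\varphi_\calB(n)\le\beta-2\gamma+o(1)$.

We may assume that $\kappa_0\ge\kappa_1$. The function $\varphi_\calB(n)$ is continuous and nondecreasing in $p$. So the condition $|\varphi_\calB(n)-\beta|\le\gamma$ defines an interval $[p_1,p_2]$ within the range $|\kappa|\le\kappa_1$. Since $\varphi_\calA(n)=\beta+o(1)$ for $|\kappa|\le\kappa_0$, in this range we have $\E D(n)\le-\gamma n/2$ for $p\le p_1$, and $\E D(n)\ge\gamma n/2$ for $p\ge p_2$. On $[p_1,p_2]$, differentiating the product measure and using Lemma~\ref{lem:cov} gives
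\[
\frac{d}{dp}\E D(n)=\frac{\Cov(D(n),\sum_i|v_i|)}{p(1-p)}=\sqrt{\frac{m}{p(1-p)}}\sum_i\Cov(D(n),Z_i)=\Omega(n\sqrt m).
\]
Let $p^*$ be the unique zero of $\E D(n)$ in $[p_1,p_2]$. Since $\sqrt m\,|p-p^*|$ is bounded, throughout the range $\E D(n)$ has the sign of $p-p^*$ and absolute value $\Omega(n\sqrt m\,|p-p^*|)$. The probability bound follows from~\eqref{eq:mcd} and Lemma~\ref{lem:gap}.

Finally, let $n/m\to\infty$ and fix $\kappa$. By~\eqref{eq:max}, $\varphi_\calB(n)$ is within $o(1)$ of the largest base rate in $\calB$. The Berry--Esseen theorem gives $a_k=\Phi(\kappa\sqrt{k/m})+O(1/\sqrt k)$. If $\Phi(\kappa)>\beta$, the size $k=m$ shows that $\E D(n)>0$. If $\Phi(\kappa)<\beta$, then all base rates in $\calB$ are at most $\beta-\Omega(1)$; we use the Berry--Esseen estimate for $k$ above a large constant, and~\eqref{eq:rate} for the remaining $k$. In this case $\E D(n)<0$. This locates $p^*$.
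\end{proof}

\begin{remark}
The window in Theorem~\ref{thm:prob} has the smallest possible order. By~\eqref{eq:tv}, changing $p$ by $o(1/\sqrt{nm})$ changes the probability of every event by $o(1)$.
\end{remark}

It remains to treat elections with far fewer voters than candidates. These arise in the initial screening scenario of Faliszewski et al.~\cite{FST}, where the voters are criteria used to filter many items.

\begin{theorem}\label{thm:few}
Suppose that $\ln m=o(n)$ and $n=o(m)$. Let $L=\ln(m/n)$, fix $x>0$, and let $p=\theta-x\sigma\sqrt{L/n}$.
\begin{enumerate}
\item If $x>\sqrt{2/\beta}$, then with probability $1-o(1)$ all winning committees are tiny.
\item If $x<\sqrt{2/\beta}$, then there is $\delta>0$ such that with probability $1-o(1)$ all winning committees have more than $\delta n/L$ members.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $L\to\infty$, $n/L\to\infty$, and $p\to\theta$. For a constant $\delta>0$, let $k_0=\delta n/L$. Then $\ln(em/k_0)=(1+o(1))L$, so there are at most $e^{(\delta+o(1))n}$ committees of size at most $k_0$. Since $p<\theta$, we have $a_k\le\beta_k$. By Hoeffding's inequality, with probability $1-o(1)$,
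\begin{equation}\label{eq:small}
\text{every committee of size $k\le k_0$ has support at most $\beta_k+\sqrt\delta$.}
\end{equation}

For the first claim, choose $b\in(\beta',\beta)$ with $bx^2/2>1$, and choose $\delta$ with $\beta'+\sqrt\delta<b$. A fixed tiny committee has support above $b$ with probability $1-o(1)$. By~\eqref{eq:small}, it suffices to show that no committee of size $k>k_0$ reaches support $b$. Put $u=x\sqrt{kL/n}\ge x\sqrt\delta$. We claim that, uniformly in $k>k_0$,
\begin{equation}\label{eq:kl}
\KL(b\|a_k)\ge(1-o(1))\,bu^2/2 .
\end{equation}
It is enough to check this along sequences on which $u$ has a limit, finite or infinite.

If $u\to\infty$, the Chernoff bound gives $a_k\le e^{-k\KL(\theta\|p)}=e^{-(1+o(1))u^2/2}$. Then~\eqref{eq:kl} follows from $\KL(b\|a_k)\ge b\ln(1/a_k)-\ln2$.

If $u\to u_0<\infty$, then $a_k\to P=\Phi(-u_0)<1/2$ by the central limit theorem. The square $[-u_0,u_0]^2$ contains the disc of radius $u_0$. Comparing their Gaussian measures gives $(1-2P)^2\ge1-e^{-u_0^2/2}$, that is, $4P(1-P)\le e^{-u_0^2/2}$. The function $\KL(\cdot\|P)$ is convex and vanishes at $P$, and $b>1/2$. Hence
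\[
\KL(b\|P)\ge\frac{b-P}{1/2-P}\,\KL(\tfrac12\|P)\ge2b\,\KL(\tfrac12\|P)=-b\ln\bigl(4P(1-P)\bigr)\ge\frac{bu_0^2}{2}.
\]
This proves~\eqref{eq:kl}. Since $a_k\le\beta'<b$ for $k>k_0$, the Chernoff bound shows that the expected number of such committees with support at least $b$ is at most
\[
\sum_{k>k_0}\binom mk e^{-n\KL(b\|a_k)}\le\sum_{k>k_0}e^{kL(1-bx^2/2+o(1))}=o(1).
\]

For the second claim, choose $b\in(\beta,1)$ and $x_1>x$ with $bx_1^2/2<1$. Let $T$ be the set of the first $\lceil bn\rceil$ voters, and let $q=p+x_1\sigma\sqrt{L/n}$. Let $S$ consist of the candidates approved by at least a fraction $q$ of $T$. Applying Stirling's formula to the first $\lfloor\sqrt n\rfloor$ terms of the binomial tail shows that each candidate belongs to $S$ with probability at least $e^{-(bx_1^2/2+o(1))L}$. These events are independent and $m=ne^L$, so $|S|\ge n$ with probability $1-o(1)$.

Condition on such a set $S$. By symmetry within $T$, each voter in $T$ approves the members of $S$ independently, each with probability at least $q$. By Hoeffding's inequality, she rejects $S$ with probability at most
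\[
e^{-2n(q-\theta)^2}=e^{-2(x_1-x)^2\sigma^2L}=o(1).
\]
So $S$ has support at least $b-o(1)$ with probability $1-o(1)$. If $\beta+\sqrt\delta<b$, then by~\eqref{eq:small} it beats every committee of size at most $k_0$.
\end{proof}

\begin{table}[t]
\centering
\small
\begin{tabular}{llll}
\toprule
regime & transition point & larger size & window\\
\midrule
$p=\frac12$, $n=\Omega(m)$ & $0.88m\le N\le4.4m$ & $\Theta(m)$ & $m^{1/2+o(1)}$\\[1mm]
$n=\Omega(m)$ & $p=\frac12+O(1/\sqrt m)$ & $\Theta(m)$ & $\Theta(1/\sqrt{nm})$\\[1mm]
$n\gg m$ & $p-\frac12\sim\Phi^{-1}(\frac34)/(2\sqrt m)$ & $\Theta(m)$ & $\Theta(1/\sqrt{nm})$\\[1mm]
$\ln m\ll n\ll m$ & $\frac12-p\sim\sqrt{2L/(3n)}$ & $\Omega(n/L)$ & $o(\sqrt{L/n})$\\
\bottomrule
\end{tabular}
\caption{\label{tab}Transitions of the majority threshold rule, with $L=\ln(m/n)$. The first row varies $n$ and the others vary $p$. With high probability, the winning committees are pairs on one side of the transition and have the listed size on the other.}
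\end{table}

\section{Conclusion and Further Research}

We have shown that, in random elections, linear threshold rules choose the number of winners discontinuously. For the majority rule at $p=1/2$, enlarging the electorate by a vanishing fraction can replace a committee that contains a constant share of all candidates by a pair. The distribution of preferences stays the same throughout. In this model, then, the size chosen by the rule largely reflects the ratio of voters to candidates.

Several questions remain open. We do not know whether $N/m$ converges, or what share of the candidates is elected just before the collapse. Our bounds on the window in $n$ differ by a factor of $\ln^{3/2}m$. Finally, Theorem~\ref{thm:decay} holds for all threshold functions but uses independence between candidates, and it would be useful to extend it to models with correlated approvals.

\end{document}
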